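# OPTIMAL CONVERGENCE RATES FOR STEADY-STATE DERIVATIVE ESTIMATORS WITH UNKNOWN INPUT DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax rate for estimating the derivative of a steady-state average, with respect to a scale parameter, from $C$ observations of each random input of a discrete-event system. The system is regenerative and its logic is known. The input densities range over an open convex smoothness class with exponential tails, on which the cycle length satisfies a moment condition and the derivative is not constant. The rate depends on the system only through its *order* $m$, the smallest number of random inputs in a tie between events whose resolution matters on average. For Hölder smoothness $s>0$, the rate is $C^{-s/(2s+1)}$ if $m=1$, $C^{-\min(1/2,\,4s/(4s+1))}$ if $m=2$, and $C^{-1/2}$ if $m\ge3$. For $m\geq 3$, even the modulus of continuity $(\ln(e/h))^{-\gamma}$ gives a polynomial rate, namely $C^{-\min(1/2,\,m\gamma/(2\gamma+1))}$, up to a factor $\ln C$ when $\gamma=1/(2m-2)$. Every order occurs in simple queueing models. The rates count observations, not computing time.

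**Keywords:** Discrete-event systems, perturbation analysis, steady state, minimax rates.

## 1. Introduction

L'Ecuyer [16] compared the convergence rates of the standard estimators of a steady-state derivative. With a budget of $C$ transitions, and under the assumptions made there, infinitesimal perturbation analysis (IPA) has the canonical rate $C^{-1/2}$ when it is valid. When jumps invalidate it, central finite differences with common random numbers (FDC) give $C^{-2/5}$. The two examples in [16] illustrate these cases: the mean sojourn time in a single queue, and the fraction of sojourn times that exceed a constant.

For a scale parameter, IPA and FDC need only the sampled inputs. The methods that recover the canonical rate in the presence of jumps also use the input distributions. They include smoothed perturbation analysis [7,10], likelihood ratios [9,17], and recent estimators based on couplings [20]. Smoothing the jumps without using these distributions introduces a bias [5,12]. The lower bounds of [15] concern noisy function evaluations, and do not cover estimators that see the inputs. We ask what the best rate is when the inputs are known only through samples, and which feature of the system decides it.

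We answer this for regenerative systems driven by independent random clocks and fixed timers, under the assumptions of section 2. The cost can jump only when two events tie, and a tie is a linear equation in the inputs. The order $m$ is the least number of random inputs in such an equation, among those whose jumps do not cancel on average. Theorem 1 shows that $m$ and the smoothness of the densities determine the minimax rate. The canonical rate is impossible for $m=1$. It requires Hölder smoothness $1/4$ for $m=2$, and only a logarithmic modulus of continuity for $m\ge3$. The lower bounds hold for each system separately. The second example of [16] has order 1, and its version with $m$ stations in series has order $m$.

Several ingredients are known. Our formula for the jump terms is of the kind used in smoothed perturbation analysis, and the role of their cancellation is discussed in [11]. Frees [6] and Giné and Mason [8] showed that densities of functions of several observations can be estimated at the canonical rate under regularity conditions. The exponent $4s/(4s+1)$ is that of Bickel and Ritov [3] for quadratic functionals; see also [4,18]. We use minimum-distance estimation [21], mixture lower bounds [13], and the principle behind the Alon–Roichman theorem [1] that averages of random shift operators concentrate with only a logarithmic dependence on dimension. To our knowledge, the classification by order and the rates for $m\ge3$ at low smoothness are new.

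Section 2 gives the model. Section 3 defines the order and states the main theorem. Sections 4 and 5 prove the upper and lower bounds, and section 6 gives examples. Unlike those of [16], our main estimators use regeneration. Section 4.4 gives upper bounds without it, under geometric convergence and at the price of logarithmic factors. We do not bound the computing time of the estimators.

## 2. Model and assumptions

We use $O$, $\Omega$ and $\Theta$ as in [16]. The letter $c$ denotes positive constants that may change from line to line. They never depend on the densities $f$, the horizon $t$, or the sample size. For a vector, $|z|=\sum_i|z_i|$, and for a random variable, $\|X\|_2=(EX^2)^{1/2}$.

### 2.1. THE SYSTEM

A regenerative cycle is driven by clocks of finitely many types. The types in a set $\mathcal A$ are random. The others are *timers*, with fixed positive lifetimes. The $i$th clock of type $a\in\mathcal A$ to be started has lifetime $z_{a,i}>0$, called an *input*.

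At most $b$ clocks start at time 0. At each step, the running clock with the earliest expiry time expires, with ties resolved by a fixed ordering of the clocks. The list of the clocks that have expired so far is the *word*. As a function of the word, the logic of the system either ends the cycle, or cancels some clocks and starts at most $b$ new ones, leaving at least one running. Let $\tau(z)$ be the number of steps in the cycle.

Step $j$ incurs a lump cost, and a cost per unit of time since step $j-1$. Both are functions of the word, bounded in absolute value by $bj^b$. Let $H(z)$ and $D(z)$ be the cycle totals of two such costs. Typically $D$ is the duration of the cycle or its number of customers. Random routing with known probabilities may be allowed: one conditions on it in the sample-path arguments, and includes it in the variable $w$ below.

Let the $Z_{a,i}$ be independent, where $Z_{a,i}$ has density $f_a$ on $(0,\infty)$. The parameter acts by $Z^\theta_{a,i}=e^{\kappa_a\theta}Z_{a,i}$, for known constants $\kappa_a$. The steady-state average is

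$$\alpha(\theta)=\frac{\Phi_H(\theta)}{\Phi_D(\theta)},\qquad \Phi_H(\theta)=E_fH(Z^\theta),\qquad \Phi_D(\theta)=E_fD(Z^\theta).$$

An omitted argument means $\theta=0$. We want to estimate $\alpha'$.

### 2.2. THE DENSITIES AND THE LOSS

We consider two kinds of smoothness:

- the *Hölder case*, with $\omega(h)=h^s$, $s>0$, and $\ell=\lceil s\rceil-1$;
- the *logarithmic case*, with $\omega(h)=(\ln(e/h))^{-\gamma}$, $\gamma>0$, and $\ell=0$.

Fix $\beta>0$. Let $\|\phi\|$ be the least $B$ such that, for $y>0$, $0<h\le1$ and $0\le j\le\ell$,

$$|\phi^{(j)}(y)|\le Be^{-\beta y},\qquad |\phi^{(\ell)}(y+h)-\phi^{(\ell)}(y)|\le Be^{-\beta y}\omega(h)h^{-\ell}.$$

The vector $f=(f_a)$ belongs to a known class $\mathcal F$. For $k\ge1$, put

$$N_k(z)=\sup\frac{\tau(\tilde z)}{1+\sum_{i\in I}\tilde z_i},$$

where the supremum is over sets $I$ of at most $k$ inputs and arrays $\tilde z$ that agree with $z$ outside $I$.

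**A1.** There is a $B$ such that $\|f_a\|\le B$ for all $f\in\mathcal F$ and $a\in\mathcal A$.

**A2.** One has $\inf_{\mathcal F}\Phi_D>0$. For some $\theta_1>0$ and all $k$ and $p$, the moment $E_f[N_k(Z^\theta)^p]$ is bounded over $f\in\mathcal F$ and $|\theta|\le\theta_1$.

**A3.** The class $\mathcal F$ is convex, it is open for $\|\cdot\|$ within the set of density vectors, and $\alpha'$ is not constant on it.

Assumption A2 says that forcing a few inputs lengthens the cycle at most in proportion to their values. Assumption A3 is used only for the lower bounds. All three are verified for queues in section 6.

An estimator $Y$ is any function, possibly randomized, of the observations $Z_{a,i}$ with $i\le C$. It may use the logic, the $\kappa_a$ and $\mathcal F$. This includes IPA and finite-difference estimators based on simulations that draw at most $C$ inputs. The minimax error is

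$$\mathcal E(C)=\inf_Y\sup_{f\in\mathcal F}\|Y-\alpha'\|_2 .$$

## 3. Ties and the order of a system

### 3.1. THE JUMP TERMS

Everything said about $H$ in this section also applies to $D$. The function $H_t=H1\{\tau=t\}$ depends only on the inputs $z_{a,i}$ with $i\le bt$. When $t$ is fixed, $z$ denotes this finite vector.

The *parent* of a clock is the clock whose expiry started it. An expiry time is the sum of the lifetimes of the clock and its ancestors. Let $\mathcal L_t$ be the set of combinations of timer lifetimes with integer coefficients in $[-t,t]$, so that $|\mathcal L_t|\le ct^c$. Let $\mathcal G_t$ be the family of hyperplanes

$$\Gamma=\{z:\sigma\cdot z=\lambda\},\qquad \sigma_i\in\{-1,0,1\},\quad\sigma\neq0,\quad\lambda\in\mathcal L_t .$$

The *support* of $\Gamma$ is that of $\sigma$, and its *order* $|\Gamma|$ is the size of the support. These hyperplanes cut the orthant into open cells. On each cell the word is constant up to step $t$, and $H_t$ is affine with coefficients bounded by $ct^c$.

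Let $v(z)_{a,i}=\kappa_az_{a,i}$. If $z$ lies on $\Gamma$ and on no other member of $\mathcal G_t$, put

$$W_{t,\Gamma}(z)=(\sigma\cdot v(z))\lim_{\varepsilon\downarrow0}\,[H_t(z+\varepsilon\sigma)-H_t(z-\varepsilon\sigma)].$$

Put $W_{t,\Gamma}=0$ elsewhere. Then

$$|W_{t,\Gamma}(z)|\le ct^c(1+|z|)^2. \tag{1}$$

The notation $\delta(\sigma\cdot z-\lambda)\,dz$ means that one variable of the support is eliminated by the equation and the others are integrated. If $p_\theta$ is the joint density of the relevant inputs of $Z^\theta$, then

$$\frac{d}{d\theta}EH_t(Z^\theta)=E[(v\cdot\nabla H_t)(Z^\theta)]+\sum_{\Gamma\in\mathcal G_t}\int W_{t,\Gamma}(z)\,p_\theta(z)\,\delta(\sigma\cdot z-\lambda)\,dz. \tag{2}$$

To see this, suppose first that $p_0$ is smooth with compact support in the open orthant. Then $\partial_\theta p_\theta=-\operatorname{div}(vp_\theta)$, and (2) is the divergence theorem applied in each cell. After integration over $\theta$, the identity extends by dominated convergence to continuous $p_0$ with an exponential envelope. The right side is continuous in $\theta$, so (2) follows.

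The first term in (2) is the IPA term. The second has exponentially many summands, but few of them matter once all but $k$ suitable inputs are fixed. For a set $I$ of inputs, write $z=(y,w)$, where $y=z_I$ and $w=z_{-I}$.

**LEMMA 1**

Let $k\ge2$. To each $z$ with $W_{t,\Gamma}(z)\neq0$ and $|\Gamma|\ge k$, one can measurably assign a set $I(z)$ of $k$ inputs in the support of $\Gamma$, with the following property. For each $I$ and $w$, at most $2^k(t+1)^2|\mathcal L_t|$ hyperplanes contain such a point $z=(y,w)$ with $I(z)=I$.

*Proof*

The two cells adjacent to $z$ have different words up to step $t$, since otherwise $H_t$ would not jump. The end of the cycle is determined by the word. Hence the words have a common prefix $e_1,\dots,e_j$ with $j<t$, followed by a clock $e$ in one cell and by $e'\ne e$ in the other.

Given the prefix, the difference of the expiry times of $e$ and $e'$ is affine. It is nonpositive on one cell and nonnegative on the other. It is not identically zero, because ties are resolved by a fixed rule. Its zero set is therefore a member of $\mathcal G_t$ through $z$, and so equals $\Gamma$. Delete the common ancestors of $e$ and $e'$. Two disjoint branches remain, and their random clocks form the support of $\Gamma$. Let $I=I(z)$ consist of the last $k$ of these clocks in the list $e_1,\dots,e_j,e,e'$. This set depends only on the two cells.

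Each comparison that decides the prefix is an affine inequality valid on both cells. It is thus either strict at $z$ or an identity, and the run at $z$ has the same prefix. Let $e_1,\dots,e_{j_0}$ be the longest initial part of the prefix that avoids $I$. Lengthening the clocks of $I$ does not change these $j_0$ expiries. Their times are therefore expiry times of the run with inputs $(\infty,w)$, which depends only on $I$ and $w$.

All common ancestors are among $e_1,\dots,e_{j_0}$. Since $k\geq2$, every branch clock outside this list is a timer or belongs to $I$. So the section of $\Gamma$ at $w$ has an equation

$$\sigma_I\cdot y=u-u'+\lambda',\qquad\lambda'\in\mathcal L_t,$$

where each of $u,u'$ is 0 or one of the first $t$ expiry times of the run $(\infty,w)$. This bounds the number of sections. Two distinct hyperplanes with the same section would both contain $z$, which is excluded by $W_{t,\Gamma}(z)\neq0$. □

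**LEMMA 2**

Assume A1 and A2. For all $k$ and $n$, there are an exponent $q$ and random variables $M_t$ with $\|M_t\|_2\le ct^{-n}$ such that

$$|H_t(Z)|+|(v\cdot\nabla H_t)(Z)|\le M_t,\qquad |W_{t,\Gamma}(y,Z_{-I})|\le M_t\prod_{i\in I}(1+y_i)^q$$

almost surely, for all $\Gamma$, all $k$-subsets $I$ of its support, and all $y$. The same holds for $Z^\theta$, uniformly in $|\theta|\le\theta_1$.

*Proof*

If $W_{t,\Gamma}(y,Z_{-I})\ne0$, then $\tau=t$ on an adjacent cell. That cell can be entered by an arbitrarily small change of $y$ alone, so $t\le N_k(Z)(1+|y|)$. We may therefore multiply the bound (1) by $(N_k(Z)(1+|y|)/t)^p$, for any $p$. Similarly, $H_t$ and its gradient vanish almost surely unless $t\le N_k(Z)$. Take $q=p+2$ and

$$M_t=ct^{c-p}\Big(1+\sum_{a}\sum_{i\le bt}Z_{a,i}\Big)^2N_k(Z)^p .$$

The exponent $c$ does not depend on $p$. For large $p$, the claim follows from A1, A2 and the Cauchy–Schwarz inequality. □

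A *$k$-form* is a finite sum

$$\Lambda(\phi_1,\dots,\phi_k)=\sum_\nu\int_{(0,\infty)^k} W_\nu(y)\prod_{i=1}^k\phi_i(y_i)\,\delta(\sigma_\nu\cdot y-\lambda_\nu)\,dy, \tag{3}$$

with $\sigma_\nu\in\{-1,1\}^k$, $\lambda_\nu\in\mathbb R$, and Borel weights $W_\nu$. For a fixed $q$, its *size* is

$$M=\sum_\nu\sup_y|W_\nu(y)|\prod_i(1+y_i)^{-q}.$$

If $|\phi_i(y)|\le e^{-\beta y}$ for all $i$, then $|\Lambda(\phi_1,\dots,\phi_k)|\le cM$.

For $|I|=k\ge2$, let $\Lambda_{t,I}$ be the random $k$-form whose weights are

$$W_{t,\Gamma}(y,Z_{-I})\,1\{I(y,Z_{-I})=I\},$$

on the sections of the hyperplanes of order at least $k$. For $|I|=1$, use the weights $W_{t,\Gamma}(y,Z_{-I})$ of the hyperplanes with support $I$. There are at most $ct^k$ sets $I$ of size $k$. By lemmas 1 and 2, we can choose $q$ so that the sizes $M_{t,I}$ satisfy

$$\sum_{|I|=k}\|M_{t,I}\|_2\le ct^{-3}. \tag{4}$$

The cases $k=1$ and $k=2$ together cover all hyperplanes. So the sum of (2) over $t$ converges absolutely and uniformly in $\theta$, and $\alpha'$ exists.

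Let $T_{H,k}$ be that sum at $\theta=0$, with the hyperplanes of order less than $k$ omitted. Write $f_I$ for the list of densities of the inputs in $I$. By Fubini's theorem,

$$T_{H,k}=\sum_tE[v\cdot\nabla H_t]+\sum_t\sum_{|I|=k}E\Lambda_{t,I}(f_I)\quad(k\ge2),\qquad T_{H,1}=T_{H,2}+\sum_t\sum_{|I|=1}E\Lambda_{t,I}(f_I). \tag{5}$$

### 3.2. THE ORDER AND THE MAIN RESULT

View $f$ as a function on $\mathcal X=\mathcal A\times(0,\infty)$. For each $t$ and each $\Gamma\in\mathcal G_t$ of order $k$, with support $I$, place the signed measure

$$E_f[W_{t,\Gamma}(y,Z_{-I})]\,\delta(\sigma_I\cdot y-\lambda)\,dy \tag{6}$$

on the component of $\mathcal X^k$ given by the types of the inputs in $I$. Sum over $t$ and $\Gamma$, and average over permutations of the $k$ coordinates. Call the result $\mu^f_{H,k}$. Only polynomially many members of $\mathcal G_t$ have order $k$. Lemma 2 therefore shows that this measure is bounded, uniformly in $f$, in the norm $\|\mu\|_*=\int e^{-\beta|y|}\,d|\mu|$.

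Put $\mu_k^f=\mu^f_{H,k}-\alpha\,\mu^f_{D,k}$. This is the net effect of the ties of order $k$. For every $k$, the quotient rule gives

$$\Phi_D\,\alpha'=\sum_{j<k}\int f^{\otimes j}\,d\mu_j^f+T_{H,k}-\alpha T_{D,k}. \tag{7}$$

The **order** $m$ of the system on $\mathcal F$ is the least $k$ such that the measure $f^{\otimes k}\mu_k^f$ is nonzero for some $f\in\mathcal F$. If there is no such $k$, then $m=\infty$. In that case, letting $k\to\infty$ in (7) shows that the IPA terms alone give $\alpha'$. A system without timers has $m\ge2$, since its hyperplanes of order 1 miss the open orthant.

Define $r_k(C)$ by table 1.

Table 1. The rates $r_k(C)$.

| | $k=1$ | $k=2$ | $3\le k\le\infty$ |
|---|---|---|---|
| Hölder case | $C^{-s/(2s+1)}$ | $C^{-\min(1/2,\,4s/(4s+1))}$ | $C^{-1/2}$ |
| Logarithmic case | $(\ln C)^{-\gamma}$ | $(\ln C)^{-2\gamma}$ | $C^{-\min(1/2,\,k\gamma/(2\gamma+1))}$ |

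Call $k$ *critical* if we are in the logarithmic case, $3\le k<\infty$, and $\gamma=1/(2k-2)$. Let $\bar r_k(C)=r_k(C)\ln C$ if $k$ is critical, and $\bar r_k=r_k$ otherwise.

**THEOREM 1**

For a system of order $m$ that satisfies A1 and A2, one has $\mathcal E(C)\in O(\bar r_m(C))$. If A3 also holds, then $\mathcal E(C)\in\Omega(r_m(C))$. In particular, under A1–A3, $\mathcal E(C)\in\Theta(r_m(C))$ whenever $m$ is not critical.

## 4. Estimators and their convergence rates

We first estimate a known form at unknown densities. No regularity of the weights is required.

**THEOREM 2**

Let $\Lambda$ be a $k$-form of size $M$, and let $f_1,\dots,f_k$ be densities with $\|f_i\|\le B$. From $n\geq2$ observations of each, $\Lambda(f_1,\dots,f_k)$ can be estimated with root mean square error at most $cM\bar r_k(n)$. The constant depends only on $k$, $q$, $B$, $\beta$ and $\omega$.

The proof occupies sections 4.1 and 4.2. We may take $M=1$.

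### 4.1. ONE OR TWO INPUTS

Here we treat the terms of (3) separately, so we may assume that there is only one.

For $k=1$, it has the form $W(x)f_1(x)$ for a fixed $x>0$. Estimate $f_1(x)$ with bandwidth $h$ and a bounded kernel supported on $[0,1]$, with integral 1 and vanishing moments of orders $1,\dots,\ell$. The bias is at most $c\,\omega(h)e^{-\beta x}$, and the variance is at most $ce^{-\beta x}/(nh)$. The exponential factors absorb $W(x)$. Take $h=n^{-1/(2s+1)}$ in the Hölder case and $h=n^{-1/2}$ in the logarithmic case.

For $k=2$, the term is $\int W(y)f_1(y)g(y)\,dy$ over an interval, where $g$ is a translate or a reflection of $f_2$. By splitting the sample if necessary, we have independent samples from $f_1$ and $g$. By taking positive and negative parts, we may assume $W\ge0$.

Cut the interval into pieces $Q$ by a grid of mesh $h$, and omit the pieces with $\int_QW=0$. Average the kernel

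$$K(y,y')=\sum_Q\frac{W(y)1_Q(y)\,W(y')1_Q(y')}{\int_QW}$$

over all pairs of observations, one from each sample. If $\bar f_Q$ and $\bar g_Q$ are the $W$-weighted means on $Q$, the absolute bias is

$$\Big|\sum_Q\int_QW\,(f_1-\bar f_Q)(g-\bar g_Q)\Big|\le c\max(\omega(h),h)^2 .$$

The conditional mean of $K$ given its first argument $y\in Q$ is $W(y)\bar g_Q$, which has a bounded second moment. The same holds for the other argument. Also,

$$EK^2\le\sum_Q\sup_Q(Wf_1)\sup_Q(Wg)\le c/h .$$

The variance of this two-sample U-statistic is therefore at most $c/n+c/(n^2h)$. Take $h=n^{-2/(4s+1)}$ in the Hölder case with $s<1/4$, and $h=1/n$ otherwise.

### 4.2. THREE OR MORE INPUTS

A Hölder ball is contained in a logarithmic ball with $\gamma=1$, so it suffices to treat the logarithmic case.

The idea is visible for a convolution of three densities. Two of the Fourier transforms are square integrable, so the third need only be accurate in the supremum norm. Uniform accuracy over $N$ frequencies costs only a factor $\sqrt{\ln N}$. For general weights, operator norms take the place of Fourier coefficients.

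For $p\ge2$, the Schatten norm satisfies [2]

$$\tfrac12\big(\|A+A'\|_{S_p}^2+\|A-A'\|_{S_p}^2\big)\le\|A\|_{S_p}^2+(p-1)\|A'\|_{S_p}^2 .$$

By symmetrization and induction, independent random operators $A_i$ then satisfy

$$E\Big\|\sum_i(A_i-EA_i)\Big\|_{S_p}^2\le4(p-1)\sum_iE\|A_i\|_{S_p}^2. \tag{8}$$

Let $P_h$ be the operator that averages over the intervals $(jh,(j+1)h]$. One argument of $\Lambda$ may be a measure: a point mass fixes that variable, and another variable is eliminated. Let $F_i$ be the empirical measure of the sample from $f_i$, and let $\Delta_i=F_i-f_i$.

**LEMMA 3**

Let $k\ge3$ and $0<h\le1$. Let $\Lambda^{l,h}$ be $\Lambda$ with $P_h$ applied to its $l$th argument, where $1\le l\le k$. Then

$$\Big\|\sup\big|\Lambda^{l,h}(\Delta_1,\psi_2,\dots,\psi_k)\big|\Big\|_2\le c\sqrt{\ln(e/h)/n},$$

where the supremum is over functions with $|\psi_i(y)|\le e^{-\beta y}$.

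*Proof*

By the triangle inequality, we may assume that (3) has one term. After relabeling, $l\in\{1,2\}$. Fix $x=(y_4,\dots,y_k)$ and $z>0$, and put $\rho(y)=e^{-\beta y/2}$. In $\Lambda^{l,h}$, take the point mass at $z$ as the first argument and $\rho u$, $\rho\tilde u$ as the next two, and hold the remaining variables at $x$. This is a bilinear form in $(u,\tilde u)$, given by an integral operator $A_{z,x}$ on $L^2(0,\infty)$.

Eliminate the $l$th variable by the equation of the hyperplane. Averaging moves that variable by at most $h$, with density $1/h$. For either value of $l$, the kernel therefore satisfies

$$|A_{z,x}(y_2,y_3)|\le \frac{cG}{h}\,e^{-\beta(y_2+y_3)/4}\;1\{|\sigma_2y_2+\sigma_3y_3-\lambda'|\le h\},$$

where $G=(1+z)^q\prod_{i\ge4}(1+y_i)^q$ and $\lambda'$ depends only on $z$ and $x$.

The row and column integrals of this bound are at most $cG$. By Schur's test, so is the operator norm. The Hilbert–Schmidt norm is at most $cGh^{-1/2}$. For $p=2\ln(e/h)$, interpolation between these two bounds gives

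$$\|A_{z,x}\|_{S_p}\le cGh^{-1/p}\le cG.$$

Let $R(x)$ be the operator norm of $\int A_{z,x}\,\Delta_1(dz)$. By (8),

$$\|R(x)\|_2\le c\sqrt{p/n}\,\prod_{i\ge4}(1+y_i)^q .$$

The functions $\psi_2/\rho$ and $\psi_3/\rho$ have bounded $L^2$ norms. The supremum in the lemma is thus at most $c\int R(x)e^{-\beta|x|}dx$, with no integral when $k=3$. Minkowski's inequality completes the proof. □

We now define the estimator. Let $\mathcal B=\{\phi:\|\phi\|\le B\}$. For $j\geq0$, let $h_j=2^{1-2^j}$ and $R_j=\mathrm{Id}-P_{h_j}$, and let $R_{-1}=\mathrm{Id}$. The grids are nested, and $\ln(e/h_j)\in\Theta(2^j)$. For $\phi\in\mathcal B$,

$$|R_j\phi(y)|\le c2^{-\gamma j}e^{-\beta y}\quad(j\geq-1),\qquad R_{j-1}-R_j=P_{h_j}R_{j-1}\quad(j\ge0). \tag{9}$$

Choose $J$ with $2^J\le n^{1/(2\gamma+1)}<2^{J+1}$, and put

$$\tilde\Lambda(\phi_1,\dots,\phi_k)=\Lambda(\phi_1,\dots,\phi_k)-\Lambda(R_J\phi_1,\dots,R_J\phi_k).$$

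By (9), the two forms differ by at most $c2^{-\gamma kJ}$ on $\mathcal B^k$.

Let $[\nu]_i$ be the supremum of $|\tilde\Lambda|$ when its $i$th argument is $\nu$ and the others range over $\mathcal B$. Choose $\hat f_i\in\mathcal B$ to minimize $[\hat f_i-F_i]_i$ to within $1/n$. The estimator is $\tilde\Lambda(\hat f_1,\dots,\hat f_k)$. All suprema and choices can be taken over a countable subset of $\mathcal B$ that is dense for the norm $\sup_y e^{\beta y/2}|\phi(y)|$, which ensures measurability.

Since $f_i\in\mathcal B$, we have $[\hat f_i-f_i]_i\le2[\Delta_i]_i+1/n$. Replacing one argument at a time gives

$$|\tilde\Lambda(\hat f_1,\dots,\hat f_k)-\tilde\Lambda(f_1,\dots,f_k)|\le\sum_{i=1}^k\big(2[\Delta_i]_i+1/n\big).$$

By symmetry, it remains to bound $[\Delta_1]_1$. Write $\boldsymbol\phi=(\phi_2,\dots,\phi_k)$, with $R_j$ acting on each component. Then

$$\tilde\Lambda(\Delta_1,\boldsymbol\phi)=\sum_{j=0}^J\big[\Lambda(\Delta_1,R_{j-1}\boldsymbol\phi)-\Lambda(\Delta_1,R_j\boldsymbol\phi)\big]+\Lambda(P_{h_J}\Delta_1,R_J\boldsymbol\phi).$$

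By (9), the $j$th bracket is a sum of $k-1$ expressions covered by lemma 3, with $h=h_j$ and a factor $c2^{-\gamma(k-1)j}$. The last term is covered by the case $l=1$. The root mean square error of the estimator is therefore at most

$$cn^{-1/2}\sum_{j=0}^J2^{j(1/2-\gamma(k-1))}+c2^{-\gamma kJ}.$$

This is in $O(n^{-1/2})$ if $\gamma(k-1)>1/2$, in $O(n^{-1/2}\ln n)$ if $\gamma(k-1)=1/2$, and in $O(n^{-k\gamma/(2\gamma+1)})$ otherwise. Theorem 2 is proved. □

### 4.3. THE STEADY-STATE ESTIMATOR

Split the observations into two halves. For each $t$, the first half provides $n_t=\lfloor C/(2bt)\rfloor$ independent copies of the inputs on which $H_t$ depends. The same observations are reused for different $t$.

If $n_t\ge1$, average the forms $\Lambda_{t,I}$ over these copies. The result is a known form, and its size has $L^2$ norm at most $\|M_{t,I}\|_2$. Its value at $f_I$ differs from $E\Lambda_{t,I}(f_I)$ by at most $c\|M_{t,I}\|_2\,n_t^{-1/2}$ in $L^2$. Estimate that value by theorem 2, using the second half. If $n_t=0$, use the estimate 0. In both cases the error is at most

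$$c\,\|M_{t,I}\|_2\big(\sqrt{t/C}+\bar r_k(C)\big).$$

Estimate $EH_t$ and $E[v\cdot\nabla H_t]$ by sample means in the same way. By (4), (5), lemma 2 and Minkowski's inequality, we obtain estimators of $T_{H,k}$ and $T_{D,k}$ with error in $O(\bar r_k(C))$. The estimators of $\Phi_H$ and $\Phi_D$ have error in $O(C^{-1/2})$. Replacing the expectations in (6) by sample means likewise estimates $\mu^f_{H,k}$ and $\mu^f_{D,k}$, with root mean square error in $O(C^{-1/2})$ for $\|\cdot\|_*$.

For any finite $k\le m$, the sum in (7) vanishes, so

$$\alpha'=\frac{T_{H,k}}{\Phi_D}-\frac{\Phi_HT_{D,k}}{\Phi_D^2}.$$

Project the four estimates onto compact intervals that contain the true values, with the interval for $\Phi_D$ bounded away from zero. The formula is Lipschitz on these intervals. Take $k=m$ if $m$ is finite. If $m=\infty$, take $k$ large enough that $\bar r_k(C)=C^{-1/2}$. This proves the upper bound in theorem 1. □

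### 4.4. ESTIMATION WITHOUT REGENERATION

Suppose for this subsection that the logic never ends the run. Let $g_t$ be a deterministic convex combination of the costs of the first $t$ steps, and let $\alpha_t(\theta)=E_fg_t(Z^\theta)$.

**THEOREM 3**

Assume A1 in the Hölder case. Suppose that $|\alpha_t(\theta)-\alpha(\theta)|\le c\varrho^t$ for some $\varrho\in(0,1)$, uniformly in $f\in\mathcal F$ and $|\theta|\le\theta_1$. Let $k\in\{1,2,3\}$, and suppose that no $g_t$ jumps across a hyperplane of order less than $k$. Then $\alpha'$ exists, and $\mathcal E(C)\in O(r_k(C)(\ln C)^c)$.

*Proof*

Formulas (1) and (2) and lemma 1 hold for $g_t$, with the same proofs. They give forms with $q=2$ whose sizes are polynomial in $t$ in $L^2$. The construction of section 4.3, for a single $t$, thus estimates $\alpha_t'$ with error at most $ct^cr_k(C)$.

Let $s_1=\min(s,1)$. For $\theta$ and $\tilde\theta$ near 0, the densities of an input at these two values differ by at most $c|\theta-\tilde\theta|^{s_1}e^{-\beta y/2}$. Changing the at most $ct$ factors of $p_\theta$ in (2) one at a time gives

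$$|\alpha_t'(\theta)-\alpha_t'(\tilde\theta)|\le ct^c|\theta-\tilde\theta|^{s_1}.$$

Comparing with a difference quotient of step $\varrho^{t/2}$, we obtain

$$|\alpha'_{t+1}(\theta)-\alpha'_t(\theta)|\le c\varrho^{t/2}+ct^c\varrho^{s_1t/2}$$

near 0, for large $t$. So the derivatives converge uniformly and geometrically to $\alpha'(\theta)$. Take $t$ to be a large multiple of $\ln C$. □

## 5. Lower bounds

We return to the regenerative model and assume A1–A3.

### 5.1. THE CANONICAL BOUND

Choose $f^0,f^1\in\mathcal F$ with different derivatives, and let $K=\lceil\sqrt C\rceil$. Consider the vectors

$$f^0\cos^2\frac{\pi j}{2K}+f^1\sin^2\frac{\pi j}{2K},\qquad j=0,\dots,K.$$

Two consecutive ones have derivatives that differ by at least $c/K$. By the Cauchy–Schwarz inequality, their Hellinger affinity for one observation is at least $\cos(\pi/(2K))$. The affinity of the whole samples is therefore bounded away from zero. Le Cam's two-point bound [19, chapter 2] gives $\mathcal E(C)\in\Omega(C^{-1/2})$.

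### 5.2. A REDUCTION

It remains to treat the cases where $r_m$ is slower than $C^{-1/2}$. In these cases $m$ is finite, and table 1 shows that $\bar r_{m+1}/r_m\to0$.

Fix $f^0\in\mathcal F$ such that $(f^0)^{\otimes m}\mu\neq0$, where $\mu=\mu_m^{f^0}$. Keeping this measure fixed, put $Q(f)=\int f^{\otimes m}d\mu$. For a prior $\mathsf p$ on $\mathcal F$, let $\chi^2(\mathsf p)$ be the chi-square divergence of the resulting mixture law of the data from their law under $f^0$.

**LEMMA 4**

If $\chi^2(\mathsf p)\le1$, then $|E_{\mathsf p}Q(f)-Q(f^0)|\le c\,(\mathcal E(C)+\bar r_{m+1}(C))$.

*Proof*

Let $U=T_{H,m+1}-\alpha T_{D,m+1}$ and $V(f)=(\alpha',\Phi_D,U,\mu_m^f)$. Let $|V|$ be the sum of the absolute values of the first three components and the norm $\|\cdot\|_*$ of the last. By (7) and the definition of $m$,

$$Q(f)=\Phi_D\alpha'-U-\int f^{\otimes m}\,d(\mu_m^f-\mu).$$

Hence $|Q(f)-Q(f^0)|\le c|V(f)-V(f^0)|$.

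Take an estimator of $\alpha'$ with maximal error $e$. Together with the estimators of section 4.3, it gives an estimator $\hat V$ with maximal root mean square error $e_1\le e+c\bar r_{m+1}(C)$. Then

$$E_{\mathsf p}|V(f)-V(f^0)|\le E_{\mathsf p}E_f|\hat V-V(f)|+E_{\mathsf p}E_f|\hat V-V(f^0)|\le e_1+e_1\sqrt{1+\chi^2(\mathsf p)}.$$

The last step uses a change of measure to $f^0$ and the Cauchy–Schwarz inequality. □

It now suffices to find priors with $\chi^2\le1$ that move the mean of $Q$ by at least $cr_m(C)$.

The measure $\mu$ is carried by countably many hyperplanes, and is absolutely continuous on each. The points of $\mathcal X^m$ with two equal coordinates form a $|\mu|$-null set. Indeed, they are negligible in each hyperplane except the diagonal for two inputs of the same type, where $\sigma\cdot v=0$.

We can therefore find a hyperplane $\Gamma_0=\{\sigma\cdot y=\lambda\}$ and open intervals $J_1,\dots,J_m\subset\mathcal X$ with the following properties. Their closures are compact and disjoint, $f^0$ is positive on these closures, and the restriction of $\mu$ to $\Gamma_0\cap\prod_i J_i$ is nonzero.

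All our priors have the form

$$f=f^0+\varepsilon u,\qquad\varepsilon=\eta\,\omega(h).$$

Here $u$ is supported in $\bigcup_i J_i$, has integral zero for each type, and satisfies $|u^{(j)}|\le ch^{-j}$ for $0\le j\le\ell+1$. An increment of $u^{(\ell)}$ over a distance $d\le1$ is then at most $ch^{-\ell}\min(1,d/h)$. For both choices of $\omega$, this gives $\|\varepsilon u\|\le c\eta$. By A3, $f\in\mathcal F$ when the constant $\eta$ is small.

If $\tilde u$ is an independent copy of $u$, a direct computation gives

$$1+\chi^2=E\prod_a\Big(1+\varepsilon^2\int\frac{u_a\tilde u_a}{f^0_a}\Big)^C\le E\exp(C\varepsilon^2X),\qquad X=\int_{\mathcal X}\frac{u\tilde u}{f^0}. \tag{10}$$

### 5.3. ORDERS ONE AND TWO

If $m=1$, then $\mu$ has an atom at a point $x_0\in J_1$. Take $u(y)=\psi((y-x_0)/h)$, where $\psi$ is smooth with compact support, $\int\psi=0$ and $\psi(0)=1$. By dominated convergence,

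$$Q(f)-Q(f^0)=\varepsilon(\mu\{x_0\}+o(1))\qquad\text{as }h\to0.$$

The bound (10) is at most $\exp(cC\varepsilon^2h)$. Take $h=C^{-1/(2s+1)}$ in the Hölder case and $h=1/C$ in the logarithmic case. For small $\eta$, we get $\chi^2\le1$ and $\varepsilon\in\Theta(r_1(C))$.

If $m=2$, write $\Gamma_0$ as the graph of an isometry $y\mapsto y^*$, and let $g(y)\,dy$ be the restriction of $\mu$ to it. There is an interval $J\subset J_1$ with $J^*\subset J_2$ and $\int_Jg\ne0$. Divide $J$ into equal intervals of length $h$.

Fix a smooth $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $\int\psi^2=1$. Let $u_j$ be the copy of $\psi$ on the $j$th interval, with the same height, extended to $J^*$ by $u_j(y^*)=u_j(y)$. Let $u$ be the sum of the $u_j$ with independent uniform signs. Then

$$E_{\mathsf p}Q(f)-Q(f^0)=\varepsilon^2\int\sum_ju_j\otimes u_j\,d\mu .$$

The integrand is bounded and supported in a fixed compact set. As $h\to0$, it tends to zero except on the diagonal, on the graph over $J$, and on the mirror image of that graph. The diagonal is null. On the graph, the integrand is $\sum_ju_j(y)^2$, which has period $h$ and mean 1. By the symmetry of $\mu$, the integral tends to $2\int_Jg\neq0$.

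Since $\cosh x\le e^{x^2/2}$, the bound (10) is at most $\exp(cC^2\varepsilon^4h)$. Take $h\in\Theta(C^{-2/(4s+1)})$ in the Hölder case and $h\in\Theta(C^{-2})$ in the logarithmic case. For small $\eta$, we get $\chi^2\le1$ and $\varepsilon^2\in\Theta(r_2(C))$.

### 5.4. HIGHER ORDERS

Let $m\ge3$, in the logarithmic case with $\gamma<1/(2m-2)$. We add to each of the $m$ intervals an oscillation of the same hidden frequency.

Products of test functions determine a measure. So there are smooth real functions $\zeta_j$, supported in $J_j$, with

$$\kappa_0=\int_{\Gamma_0}\prod_j\zeta_j(y_j)\,d\mu\ne0.$$

Define $N$ by $\ln(eN)=C^{1/(2\gamma+1)}$, and let $h=1/N$. Draw $\xi$ uniformly from $[N,2N]$. Given $\xi$, draw the phases $\varphi=(\varphi_1,\dots,\varphi_m)$ uniformly modulo $2\pi$, subject to one constraint:

$$\sigma\cdot\varphi=-\xi\lambda\quad\text{under }\mathsf p_+,\qquad\sigma\cdot\varphi=\pi-\xi\lambda\quad\text{under }\mathsf p_- .$$

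Let $u=\sum_ju_j$, where

$$u_j(y)=\frac1\xi\frac{d}{dy}\big[\zeta_j(y)\sin(\xi y+\varphi_j)\big]=\operatorname{Re}\big[(\zeta_j(y)-\mathrm i\zeta_j'(y)/\xi)\,e^{\mathrm i(\xi y+\varphi_j)}\big].$$

Expand $Q(f^0+\varepsilon u)$ in the characters $e^{\mathrm i\mathbf n\cdot\varphi}$. Only vectors with $|\mathbf n|\le m$ occur. Given $\xi$, such a character has mean zero unless $\mathbf n\in\{0,\sigma,-\sigma\}$. The terms with $\mathbf n=0$ are the same under both priors. The terms with $\mathbf n=\pm\sigma$ use each $u_j$ exactly once, and have opposite means under the two priors. By the symmetry of $\mu$,

$$E_{\mathsf p_+}Q-E_{\mathsf p_-}Q=m!\,2^{2-m}\varepsilon^m\Big(\int\prod_j\zeta_j(y_j)\,E\cos\big(\xi(\sigma\cdot y-\lambda)\big)\,d\mu+O(1/N)\Big).$$

The mean of the cosine is 1 on $\Gamma_0$ and tends to 0 elsewhere, so the integral tends to $\kappa_0$. One of the two priors therefore moves the mean of $Q$ by at least

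$$c\varepsilon^m=c\eta^mC^{-m\gamma/(2\gamma+1)}.$$

It remains to bound (10). There is a constant $c_0$ with $|X|\le c_0$. Let $G$ be the sum of the moduli of the Fourier transforms of the functions $\zeta_j^2/f^0$. Then

$$|X|\le G(\xi-\tilde\xi)+G(\xi+\tilde\xi)+c/N.$$

By Plancherel's theorem $G\in L^2$, so $E|X|\le cN^{-1/2}$. Convexity gives $e^{ax}\le1+xe^{ac_0}/c_0$ for $a\geq0$ and $0\le x\le c_0$. Since $C\varepsilon^2=\eta^2\ln(eN)$, it follows that

$$\chi^2(\mathsf p_\pm)\le cN^{-1/2}(eN)^{c_0\eta^2}.$$

This tends to zero when $c_0\eta^2\le1/4$. Lemma 4 now completes the proof of theorem 1. □

## 6. Two examples involving queues

### 6.1. LONG SOJOURN TIMES IN A LINE OF STATIONS

Consider $m$ single-server FIFO stations in series, with unlimited waiting room. Customer $j$ has service times $S_j^1,\dots,S_j^m$, and $A_j$ is the time until the next arrival. The parameter multiplies the service times at the first station by $e^\theta$. A cycle starts with an arrival to an empty line and ends when the line empties.

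Let $D$ be the number of customers in the cycle, and let $H$ count those whose total sojourn time exceeds $L$. To model $H$, start a timer of length $L$ at each arrival, and cancel it when that customer leaves.

Let $\mathcal F$ consist of all density vectors with $\|f_a\|<B$ and

$$E[S^1+\dots+S^m]<E[A]-d,$$

where $d>0$ is fixed. For $m=1$, this is the usual stability condition with a margin. For $m>1$, it is stronger than stability. Choose the constants so that $\mathcal F$ contains a vector of exponential densities with rates larger than $\beta$.

**THEOREM 4**

On this class, the system satisfies A1–A3 and has order $m$.

*Proof*

A1 is immediate, and $D\ge1$. Some server is working whenever the line is not empty. Hence $D>n$ implies

$$\Sigma_n=\sum_{j\le n}(S_j^1+\dots+S_j^m-A_j)\ge0.$$

Replacing $k$ inputs by values $y$ increases $\Sigma_n$ by at most $|y|+k\max_{j\le n}A_j$. For small $\theta$, the increments of $\Sigma_n$ have mean at most $-d/2$, and all inputs have uniformly exponential tails. By Chernoff's bound and a union bound over $n$, the variable

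$$M=\sup_n\big(\Sigma_n+k\max_{j\le n}A_j+dn/4\big)^+$$

has uniformly bounded moments. After the replacement, $D\le1+4(M+|y|)/d$ and $\tau\le(m+2)D$. This proves A2.

The class is open and convex. For exponential inputs, the stationary sojourn time is a sum of independent exponentials, whose rates are the service rates minus the arrival rate [14, section 2.2]. So $\alpha'$ is a positive analytic function of the rates, and it tends to zero when all service rates are multiplied by a large factor. It is therefore not constant on any open set of rates. This proves A3.

The departure time of customer $j$ is

$$\max_{1\le j_0\le j_1\le\dots\le j_m=j}\Big(\sum_{l<j_0}A_l+\sum_{i=1}^m\sum_{l=j_{i-1}}^{j_i}S_l^i\Big).$$

Jumps occur only when a departure time equals the next arrival time, or when a sojourn time equals $L$. By the formula, all these ties have order greater than $m$, except $S_j^1+\dots+S_j^m=L$ for a customer who never waits. Across such a tie, $D$ is unchanged, $H$ increases by 1, and $\sigma\cdot v=S_j^1>0$.

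Thus $\mu_k^f=0$ for $k<m$, and $\mu_m^f\ge0$. Before symmetrization, the first customer contributes $y_1\,\delta(y_1+\dots+y_m-L)\,dy$. So $f^{\otimes m}\mu_m^f\neq0$ for exponential $f$. □

For $m=1$, this is the example of [16, section 4.2]. At smoothness $s=2$, its minimax rate is $C^{-2/5}$, the rate associated there with central FDC. No estimator based on the sampled inputs can do better on this class. With two stations, the canonical rate is attainable exactly when $s\ge1/4$. With three or more, it is attainable for every $s>0$.

### 6.2. MEAN SOJOURN TIME AT ONE STATION

Keep one station and the same class, remove the timers, and let $H$ be the sum of the sojourn times. The only jumps occur when the last departure of a busy period ties with the next arrival. The jump of $H-\alpha D$ is then its value on a fresh cycle, driven by inputs outside the support of the tie. That value has mean zero. Every $\mu_k^f$ therefore vanishes, and the order is infinite. This agrees with the validity of IPA in [16, section 4.1].

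## 7. Conclusion

For the regenerative systems and density classes considered here, the order determines how well a steady-state derivative can be estimated from input data. Jumps in the sample performance do not by themselves force a rate below the canonical one. The loss depends on how many independent inputs enter the ties that cause them, and the smoothness needed to avoid it decreases as that number grows.

Three questions remain open. We have not determined whether the factor $\ln C$ is needed in the critical case. Our estimators require knowledge of the smoothness class. Finally, the minimum-distance step of section 4.2 is expensive, and we do not know whether the rates for rough densities can be reached in computing time close to $C$.
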